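# Necessary and Sufficient Conditions for the Spearman-Brown Formula in Random Test Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ellis (2023) gave sufficient conditions under which the reliability of a test with randomly sampled items follows the Spearman-Brown formula asymptotically, with probability 1. This article determines exactly which item pools have this property, without presupposing moment conditions on the pool or uncorrelated errors. Apart from degenerate limits, the formula holds if and only if the errors of two random items are almost surely uncorrelated, the mean error variance is finite, and the mean true-score standard deviation is finite. Moreover, if every doubling of a long test removes at least a fixed fraction of its unreliability, however small, then the reliability converges at exactly the Spearman-Brown rate. No other power rate is therefore possible. For finite tests it is shown that the formula never underpredicts the expected signal-to-noise ratio of a lengthened test, and the leading terms of the bias and the standard error are derived.

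Keywords: reliability, Spearman-Brown, random test forms, correlated errors, strong law of large numbers, converse theorem, bias.

**Necessary and Sufficient Conditions for the Spearman-Brown Formula in Random Test Forms**

According to Spearman (1910) and Brown (1910), a test made of $n$ parallel components, each with reliability $x$, has reliability

$$SB(x,n)=\frac{nx}{1+(n-1)x}.$$

Real items are seldom parallel, but they can often be regarded as a random sample from a pool. The reliability then varies from form to form. Ellis (2023) proved that the formula nevertheless becomes correct for long tests, whatever the dimensionality of the pool, if certain regularity conditions hold. Which of these conditions are really needed? And if they fail, can the reliability approach 1 according to some other law?

This article answers the first question completely for almost sure convergence, and the second for all rates of power type. The next section discusses earlier results. After a section on notation, the main theorem is stated and illustrated. A second theorem concerns tests of finite length. All proofs are in the appendix.

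## Earlier Results on Randomly Sampled Items

Item sampling goes back to Lord (1955) and is the basis of generalizability theory (Cronbach et al., 1972). The generalizability coefficient satisfies the Spearman-Brown formula by definition, but it describes the pool rather than the form that was actually drawn.

The reliability of the drawn form was studied by Ellis (2023). He rescaled it to test length 1 and proved that the result converges with probability 1. He assumed that the errors are conditionally independent, that one square integrable variable dominates all true scores, and that the item true-score variances and error variances themselves have finite variance over the pool. The journal version (Ellis & Sijtsma, 2024) formulates the result for uncorrelated errors, again under regularity conditions. Both give sufficient conditions. Dependence between errors has long been known to affect reliability formulas (Guttman, 1953), but I know of no converse to the convergence theorem.

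The closest probabilistic result is that of Chow and Robbins (1961): sums of independent identically distributed (i.i.d.) real variables without a finite mean cannot be divided by constants so as to converge to 1 almost surely. Related results are due to Kesten (1970) and Erickson (1973). Reliability, however, depends on a ratio of two random quantities computed from the same items. Neither quantity is known to follow a deterministic rate, and an extreme true score might be offset by an extreme error. An example below shows that such compensation does occur for convergence in probability. The main task is to exclude it for almost sure convergence.

## Notation and General Assumptions

**Item Scores**

Let $\Omega$ be a measurable space of items. Each item has an observed score $X_\omega=T_\omega+E_\omega$, where the true score $T_\omega$ and the error $E_\omega$ have finite variances $\tau^2(\omega)$ and $\varepsilon^2(\omega)$. Assume that $\operatorname{cov}(T_\omega,E_\nu)=0$ for all $\omega,\nu$. This is automatic if the true scores are conditional expectations given a common σ-field, as in Ellis (2023). Write

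$$C_T(\omega,\nu)=\operatorname{cov}(T_\omega,T_\nu),\qquad C_E(\omega,\nu)=\operatorname{cov}(E_\omega,E_\nu).$$

These functions are assumed to be measurable on $\Omega\times\Omega$, so that reliabilities are random variables.

**Random Test Forms and Their Reliabilities**

The items $R_1,R_2,\dots$ are i.i.d. with distribution $\pi$ and are drawn independently of the scores. Throughout, $P$ and $\mathbb E$ refer to this sampling of items. The form $\boldsymbol S_n=(R_1,\dots,R_n)$ has reliability

$$\rho(\boldsymbol S_n)=\frac{\sum_{i,j\le n}C_T(R_i,R_j)}{\sum_{i,j\le n}C_T(R_i,R_j)+\sum_{i,j\le n}C_E(R_i,R_j)},$$

with $0/0=0$. Its rescaled reliability is

$$r_n=SB\left(\rho(\boldsymbol S_n),\frac1n\right).$$

There are no further general assumptions.

**Characteristics of the Pool**

The errors are called *essentially uncorrelated* if $C_E(R_1,R_2)=0$ with probability 1. The mean error variance is

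$$e=\mathbb E\,\varepsilon^2(R_1)\in[0,\infty].$$

If $\mathbb E\,\tau(R_1)<\infty$, there is a unique centred square integrable variable $T_\infty$ with $\operatorname{cov}(T_\infty,Y)=\int\operatorname{cov}(T_\omega,Y)\,\pi(d\omega)$ for every square integrable $Y$ (see the appendix). Under the assumptions of Ellis (2023), Fubini's theorem shows that this is his universe score minus its mean. Its variance is

$$v=\operatorname{var}(T_\infty)=\mathbb E\,C_T(R_1,R_2).$$

## Theorem on the Pools That Obey the Formula in Long Test Forms

The values 0 and 1 are fixed points of $SB(\cdot,n)$, so a limit of $r_n$ specifies a rate of convergence only if it lies strictly between them.

**Theorem 1.** *The following statements are equivalent.*

*(i) The errors are essentially uncorrelated, $\mathbb E\,\tau(R_1)<\infty$, $v>0$, and $0<e<\infty$.*

*(ii) There is a number $r\in(0,1)$ such that $r_n\to r$ with probability 1.*

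*(iii) With positive probability, $0<\liminf r_n\le\limsup r_n<1$.*

*(iv) There are an integer $k\ge2$ and a number $\delta\in(0,1)$ such that, with positive probability,*

$$1-\rho(\boldsymbol S_{k^{j+1}})<\delta\,\bigl(1-\rho(\boldsymbol S_{k^j})\bigr)\quad\text{for all sufficiently large }j.$$

*If they hold, then with probability 1*

$$r_n\to\frac{v}{v+e}\qquad\text{and}\qquad n\bigl(1-\rho(\boldsymbol S_n)\bigr)\to\frac ev.$$

*The first of these limits remains valid if (i) is relaxed by allowing one of $v$ and $e$ to be zero.*

The implication from (i) to (ii), together with the last sentence, contains the theorem of Ellis (2023). The dominating variable is no longer needed, and the fourth moments of $\tau(R_1)$ and $\varepsilon(R_1)$ are replaced by a first and a second moment, respectively. The converse shows that none of the remaining conditions can be weakened.

The substantial implication is from (iv) to (i). Statement (iv) does not mention the Spearman-Brown formula. For example, if each doubling of a long test removes more than 1% of the unreliability, then in the limit each doubling must remove exactly half.

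The idea of the proof is as follows. If the error sums grow irregularly, there are infinitely many lengthenings at which they jump and then stall. By (iv), the true-score sum must jump at the same time. It will often stall as well, and then the next lengthening fails to improve the reliability sufficiently.

> **Corollary 1.** *Let $\gamma_n>0$ be constants with $\limsup\gamma_{kn}/\gamma_n<1$ for some integer $k\ge2$. If, with positive probability, $(1-\rho(\boldsymbol S_n))/\gamma_n$ is eventually bounded away from 0 and $\infty$, then (i) holds and $\gamma_n$ is of exact order $1/n$.*

Thus, among the rates $n^{-a}(\log n)^b$ with $a>0$, only $a=1$, $b=0$ occurs in any pool. The next corollary describes what happens if only the condition on the error correlations fails. Its finiteness conditions hold whenever the item scores have a common bounded range.

> **Corollary 2.** *Suppose that $\mathbb E\,\tau(R_1)<\infty$, $v>0$ and $e<\infty$, but the errors are not essentially uncorrelated. Let $w=\mathbb E\,C_E(R_1,R_2)$. Then $w\ge0$, and with probability 1, $\rho(\boldsymbol S_n)\to v/(v+w)$ and $\liminf r_n=0$. If $w=0$, then $r_n$ converges in distribution to the nonconstant variable*
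> $$\frac{v}{v+e+\sum_i\lambda_i(\xi_i^2-1)},$$
> *where the $\xi_i$ are independent standard normal and the $\lambda_i$ are the eigenvalues of the integral operator on $L^2(\pi)$ with kernel $C_E$.*

**Examples**

Let $\pi$ be uniform on $\Omega=(0,1)$, and let $\Theta$ have variance 1.

1. *Unbounded loadings.* Let $T_\omega=a(\omega)\Theta$ with $a>0$, and let the errors be uncorrelated with variance 1. Then (ii) holds if and only if $\mathbb E\,a(R_1)<\infty$. The loadings may have infinite variance, whereas domination of the true scores requires them to be bounded.

2. *Errors that are uncorrelated only on average.* Let $T_\omega=\Theta$ and $E_\omega=b(\omega)W+E'_\omega$, where $\Theta$, $W$ and all $E'_\omega$ are uncorrelated with variance 1, and $b=\pm1$ with equal probability. One may think of $W$ as acquiescence in a pool with balanced keying. Then $\rho(\boldsymbol S_n)\to1$, but
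$$r_n=\frac1{2+\bigl(\sum_{i\le n}b(R_i)\bigr)^2/n}$$
converges in distribution to $1/(2+\xi_1^2)$. Hence (iv) cannot be replaced by convergence of the reliability to 1.

3. *Compensation in probability.* Let $T_\omega=a(\omega)\Theta$ with $a(\omega)=1/\omega$, and let the errors be uncorrelated with $\varepsilon^2=2a\log a$. Put $y=n\log n$. With probability tending to 1, none of the first $n$ loadings exceeds $y$. The variables $a\mathbf 1\{a\le y\}$ and $\varepsilon^2\mathbf 1\{a\le y\}$ have means $\log y$ and $\log^2y$, and second moments at most $y$ and $4y\log^2y$. By Chebyshev's inequality, $\sum_{i\le n}a(R_i)/(n\log n)$ and $\sum_{i\le n}\varepsilon^2(R_i)/(n\log^2n)$ tend to 1 in probability. Thus $r_n\to1/2$ in probability, although both moment conditions in (i) fail. Hence (ii) cannot be replaced by convergence in probability.

## Theorem on the Bias in Finite Test Forms

In simulations, Ellis (2023) found a positive bias of $r_n$ in short multidimensional tests. He also showed that the mean true-score variance of forms with centred items is at least $v$, and noted that this does not settle the direction of the bias, because the error variances vary too.

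The direction can be settled on the scale of the signal-to-noise ratio $\rho/(1-\rho)$ (Cronbach & Gleser, 1964). On this scale the Spearman-Brown formula says that

$$Q_n=\frac1n\cdot\frac{\rho(\boldsymbol S_n)}{1-\rho(\boldsymbol S_n)}=\frac{r_n}{1-r_n}$$

does not depend on $n$. Define

$$\Delta=\int\operatorname{var}\left(T_\omega-\frac{\varepsilon^2(\omega)}{e}T_\infty\right)\pi(d\omega),\qquad \psi(\omega)=\frac{2\operatorname{cov}(T_\omega,T_\infty)-v}{e}-\frac{v\,\varepsilon^2(\omega)}{e^2},$$

and $\Gamma=\mathbb E\,\psi^2(R_1)$.

**Theorem 2.** *Assume (i) and that $\varepsilon(R_1)>0$ with probability 1. Let $r=v/(v+e)$.*

*(a) $\mathbb EQ_1\ge\mathbb EQ_2\ge\dots\ge v/e$, where infinite values are allowed. For each $n$, $\mathbb EQ_n=v/e$ if and only if $\Delta=0$.*

*(b) If $\tau$ and $\varepsilon$ are bounded, then $\sqrt n\,(r_n-r)$ converges in distribution to $N(0,(1-r)^4\Gamma)$, and*

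$$\mathbb E\,r_n=r+\frac{(1-r)^2\Delta/e-(1-r)^3\Gamma}{n}+O(n^{-3/2}).$$

For example, suppose that each true score equals one of $M$ equally likely, uncorrelated, standardized traits, and that the error variance is constant. Then $v=1/M$, $\Delta=1-1/M$ and $\Gamma=0$. The leading term of the bias is $(M-1)r(1-r)/n$. It increases with the number of dimensions, as the bias did in the simulations of Ellis (2023).

## Discussion

For randomly sampled items, the almost sure validity of the Spearman-Brown formula is equivalent to a short list of conditions on the pool. If the list is satisfied, the formula is asymptotically exact. Otherwise the rescaled reliability has 0 or 1 as a limit point with probability 1.

For bounded item scores with $v>0$ and $e>0$, the only condition left is that the errors be essentially uncorrelated. Dimensionality does not affect whether the formula holds in the limit, although it contributes a bias of order $1/n$. Error correlations do affect this, even if they average to zero, provided that they occur in a positive fraction of the item pairs.

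The results concern population reliabilities and independent sampling of items. Estimation from a finite sample of persons was not considered. Example 3 shows that a characterization of convergence in probability would have to include additional heavy-tailed pools.

# Appendix

Three lemmas are proved first, followed by the theorems and corollaries. Besides the classical limit theorems for i.i.d. real variables, the following results are used. In the first two, $C$ is a symmetric measurable function on $\Omega\times\Omega$.

- **Hoeffding's strong law** (Serfling, 1980, Section 5.4). If $\mathbb E|C(R_1,R_2)|<\infty$, then $n^{-2}\sum_{i\ne j\le n}C(R_i,R_j)\to\mathbb E\,C(R_1,R_2)$ almost surely (a.s.).
- **Limit law of degenerate U-statistics** (Serfling, 1980, Section 5.5.2). If $\mathbb E\,C^2(R_1,R_2)<\infty$ and $\mathbb E\,C(\omega,R_1)=0$ for all $\omega$, then $n^{-1}\sum_{i\ne j\le n}C(R_i,R_j)$ converges in distribution to $\sum_i\lambda_i(\xi_i^2-1)$. Here the $\lambda_i$ are the eigenvalues of the kernel $C$ on $L^2(\pi)$, and $\sum_i\lambda_i^2=\mathbb E\,C^2(R_1,R_2)$.
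- **Zero-one law** (Hewitt & Savage, 1955). An event determined by $R_1,R_2,\dots$ that is invariant under finite permutations has probability 0 or 1.

Let $H$ be the Hilbert space of centred square integrable score variables, with the covariance as inner product. It need not be separable. A *family* is a collection $(z_\omega)_{\omega\in\Omega}$ in $H$ for which $C(\omega,\nu)=\langle z_\omega,z_\nu\rangle$ is measurable. Write

$$z_i=z_{R_i},\qquad s_i=\|z_i\|,\qquad s=s_1,\qquad Z_n=z_1+\dots+z_n.$$

For each $h\in H$ the function $\omega\mapsto\langle z_\omega,h\rangle$ is measurable. To see this, project $h$ on the closed span of the family and approximate the projection by finite linear combinations.

If $\mathbb Es<\infty$, the Riesz representation theorem gives a unique *mean* $m\in H$ with $\langle m,h\rangle=\mathbb E\langle z_1,h\rangle$ for all $h$. It satisfies $\|m\|\le\mathbb Es$ and, by Fubini's theorem, $\|m\|^2=\mathbb E\,C(R_1,R_2)$. If $\mathbb Es^2<\infty$, it follows that

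$$\mathbb E\|Z_n\|^2=n\,\mathbb Es^2+n(n-1)\|m\|^2.\tag{1}$$

A family has *type 1* if $\mathbb Es<\infty$ and $m\ne0$. It has *type 1/2* if $\mathbb Es^2<\infty$ and $C(R_1,R_2)=0$ a.s. Otherwise it is *irregular*.

**Lemma 1.** *If $\mathbb Es<\infty$, then $\|Z_n\|/n\to\|m\|$ a.s. If the family has type 1/2, then $\|Z_n\|^2/n\to\mathbb Es^2$ a.s. In particular, for a family of type $\alpha$, $\|Z_n\|/n^\alpha$ converges a.s. to a finite constant, which is positive unless $s=0$ a.s.*

**Proof of Lemma 1.** We have $\|Z_n\|^2=\sum_is_i^2+\sum_{i\ne j}C(R_i,R_j)$. If $\mathbb Es<\infty$, then $\max_{i\le n}s_i/n\to0$ a.s., so

$$\frac1{n^2}\sum_{i\le n}s_i^2\le\frac{\max_{i\le n}s_i}{n}\cdot\frac{\sum_{i\le n}s_i}{n}\to0.$$

Hoeffding's strong law applies to the second sum, because $|C(R_1,R_2)|\le s_1s_2$. For type 1/2 the second sum is a.s. zero, and the ordinary strong law applies to the first. ∎

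The truncated moments in the next proof are of the kind used by Erickson (1973) for $p=1$ and by Klass (1976) for $p=2$.

**Lemma 2.** *Let the family be irregular, let $k\ge2$ be an integer, and let $0<\eta\le1/4$. There are numbers $x_j>0$, defined for all large $j$, such that*

$$P(\|Z_l\|>x_j)\le\eta\quad\text{for all }l\le k^{j+2},\tag{2}$$

$$\sum_jP\bigl(\|Z_{(k-1)k^j}\|>Kx_j\bigr)=\infty\quad\text{for all }K\ge1.\tag{3}$$

**Proof of Lemma 2.** Put $N=N_j=9k^{j+2}/\eta^2$, so that $l/N\le\eta^2/9$ in (2).

*Case 1: $\mathbb Es^2<\infty$.* Irregularity means that $m=0$ and $P(C(R_1,R_2)\ne0)>0$. Take $x_j=(N\,\mathbb Es^2)^{1/2}$. Then (2) follows from (1) and Markov's inequality.

By Fubini's theorem there is an $\omega$ with $P(C(R_1,\omega)\ne0)>0$. For $h=z_\omega/\|z_\omega\|$, the variables $\langle z_i,h\rangle$ are i.i.d. with mean 0 and finite positive variance. Since $\|Z_l\|\ge|\langle Z_l,h\rangle|$, the central limit theorem shows that the terms of (3) have a positive lower limit.

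*Case 2: $\mathbb Es^2=\infty$.* Let $p=1$ if $\mathbb Es=\infty$, and let $p=2$ otherwise. If $p=2$, irregularity implies $m=0$. For $x>0$ define

$$G(x)=\mathbb E\bigl(s^{p-1}\min(s,x)\bigr),\qquad\varphi(x)=x^p/G(x),$$

and put $\varphi(0)=0$. The function $G$ is finite, positive, continuous and nondecreasing, and it tends to $\mathbb Es^p=\infty$. The ratio $G(x)/x$ is nonincreasing and tends to 0. Therefore $\varphi$ is nondecreasing, continuous on $(0,\infty)$ and unbounded, and

$$\varphi(ax)\le a^p\varphi(x)\quad\text{for }a\ge1.\tag{4}$$

We claim that

$$\mathbb E\,\varphi(s)=\infty.\tag{5}$$

The variable $s^{p-1}\min(s,x)/G(x)$ has expectation 1 and tends to 0 as $x\to\infty$. It is at most $\varphi(s)$: for $0<s\le x$ because $G(s)\le G(x)$, and for $s>x$ because $x/G(x)\le s/G(s)$. If (5) failed, dominated convergence would give a contradiction.

For large $j$, choose $x=x_j$ with $\varphi(x)=N$. Then $G(x)=x^p/N$, which implies $P(s>x)\le1/N$.

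To prove (2) for $p=1$, note that $\|Z_l\|>x$ implies $\sum_{i\le l}\min(s_i,x)\ge x$. The latter event has probability at most $lG(x)/x=l/N\le\eta$.

For $p=2$ we have $\mathbb E(s^2;s\le x)\le x^2/N$ and $\mathbb E(s;s>x)\le x/N$. Because $m=0$, the mean of the family $z_\omega\mathbf 1\{\|z_\omega\|\le x\}$ is minus the mean of $z_\omega\mathbf 1\{\|z_\omega\|>x\}$, so its norm is at most $x/N$. Apply (1) to the former family and the triangle inequality to the latter. This gives

$$\mathbb E\|Z_l\|\le x\left(\frac lN+\frac{l^2}{N^2}\right)^{1/2}+\frac{xl}N\le3x\sqrt{l/N}\le\eta x,$$

and (2) follows.

To prove (3), let $l=(k-1)k^j$. For each $i\le l$, consider the event that $s_i>(K+1)x$, that $s_{i'}\le x$ for all other $i'\le l$, and that $\|Z_l-z_i\|\le x$. These $l$ events are disjoint, and each implies $\|Z_l\|>Kx$. By independence and (2), each has probability at least $(1-l/N-\eta)P(s>(K+1)x)$. The first factor is at least $1/2$, so by (4)

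$$P(\|Z_l\|>Kx_j)\ge\tfrac12k^jP\bigl(s>(K+1)x_j\bigr)\ge\tfrac12k^jP\bigl(\varphi(s)>(K+1)^pN_j\bigr).$$

Since $N_j$ is a constant multiple of $k^j$, convergence of the sum over $j$ would imply $\mathbb E\,\varphi(s)<\infty$, contrary to (5). ∎

The next lemma says that irregular sums jump and then stall, and that this can be combined with a requirement on the items outside the jump. Its proof uses the second-moment argument of Kochen and Stone (1964).

**Lemma 3.** *Let the family be irregular, let $k\ge2$ be an integer, and let $\theta>0$ and $0<c\le1$. For $n=k^j$, let $A_j$ be an event with $P(A_j)\ge c$ that is determined by the $R_i$ with $i\le n$ or $kn<i\le k^2n$. With positive probability there are infinitely many $j$ for which $A_j$ occurs and*

$$\|Z_n\|<\theta\|Z_{kn}\|,\qquad\|Z_{k^2n}-Z_{kn}\|<\theta\|Z_{kn}\|.\tag{6}$$

**Proof of Lemma 3.** Apply Lemma 2 with $\eta=c/4$, and put $K=1+1/\theta$. Define

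$$J_j=\{\|Z_{kn}-Z_n\|>Kx_j\},$$

$$A'_j=A_j\cap\{\|Z_n\|\le x_j\}\cap\{\|Z_{k^2n}-Z_{kn}\|\le x_j\},$$

and $F_j=J_j\cap A_j'$. On $F_j$ we have $\|Z_{kn}\|>x_j/\theta$, so (6) holds.

The events $J_j$ involve disjoint sets of positions and are therefore independent. By (3), $\sum_jP(J_j)=\infty$. The event $A'_j$ is independent of $J_j$, and $P(A'_j)\ge c/2$ by (2). Consequently,

$$P(F_j)\ge\tfrac c2P(J_j),\qquad P(F_i\cap F_j)\le P(J_i)P(J_j)\quad(i\ne j).$$

Let $Y$ count the $j\in[j_0,j_1]$ for which $F_j$ occurs, and let $b=\sum_{j=j_0}^{j_1}P(J_j)$. By the Cauchy-Schwarz inequality,

$$P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{c^2b^2}{4(b+b^2)}.$$

Let first $j_1\to\infty$ and then $j_0\to\infty$. It follows that infinitely many $F_j$ occur with probability at least $c^2/4$. ∎

From here on, $t_\omega$ and $u_\omega$ denote the centred true scores and errors, and $V_n$ and $U_n$ denote their respective sums over $\boldsymbol S_n$. The mean of the family $(t_\omega)$, if it exists, is $T_\infty$. The definitions give

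$$r_n=\frac{\|V_n\|^2/n^2}{\|V_n\|^2/n^2+\|U_n\|^2/n},\qquad1-\rho(\boldsymbol S_n)=\frac{1-r_n}{1+(n-1)r_n}.\tag{7}$$

**Proof of Theorem 1.**

*(i) implies (ii).* By Lemma 1, $\|V_n\|^2/n^2\to v$ and $\|U_n\|^2/n\to e$ a.s. Both asserted limits follow from (7). The first requires only $v+e>0$, which proves the last sentence of the theorem.

*(ii) implies (iii).* This is immediate.

*(iii) implies (iv).* There is an $a>0$ such that, with positive probability, $a<r_n<1-a$ for all large $n$. On this event, (7) gives

$$\frac an\le1-\rho(\boldsymbol S_n)\le\frac1{an}$$

for all large $n$. Thus (iv) holds with $\delta=1/2$ and any integer $k>2/a^2$.

*(iv) implies (i).* The reliability is a symmetric function of the items in the form. The event in (iv) is therefore invariant under finite permutations, and so it has probability 1. By iterating the inequality and replacing $k$ with a power of $k$, we may assume that $\delta\le1/16$. In the rest of this proof, $n$ runs through the powers $k^j$.

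The strict inequality in (iv) implies that $\rho(\boldsymbol S_n)<1$ and $\rho(\boldsymbol S_{kn})>\rho(\boldsymbol S_n)\ge0$. Hence, a.s., $0<\rho(\boldsymbol S_n)<1$ for all large $n$. For these $n$ both $U_n$ and $V_n$ are nonzero, and we can define

$$\Lambda_n=\frac{\|U_n\|}{\|V_n\|}=\left(\frac{1-\rho(\boldsymbol S_n)}{\rho(\boldsymbol S_n)}\right)^{1/2}.$$

It follows that, a.s.,

$$\Lambda_{kn}<\Lambda_n/4\quad\text{for all large }n.\tag{8}$$

*Step 1: The errors are not irregular.* Suppose that they are, and let

$$A_j=\{\|V_{k^2n}-V_{kn}\|\le k^2\|V_n\|\}.$$

Regard the positions $1,\dots,n$ as one block, and divide the positions $kn+1,\dots,k^2n$ into $k^2-k$ further blocks of length $n$. The norms of the true-score sums of these blocks are i.i.d. The first is therefore maximal with probability at least $1/k^2$, and in that case $A_j$ occurs by the triangle inequality.

Apply Lemma 3 to the errors, with $c=\theta=1/k^2$. With positive probability there are arbitrarily large $n$ for which $A_j$ occurs, (6) holds for $U$, and (8) holds at both $n$ and $kn$. For such an $n$, the inequality $\Lambda_{kn}<\Lambda_n$ gives

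$$\frac{\|V_n\|}{\|V_{kn}\|}<\frac{\|U_n\|}{\|U_{kn}\|}<\frac1{k^2}.$$

Because $A_j$ occurs,

$$\|V_{k^2n}\|\le\|V_{kn}\|+k^2\|V_n\|\le2\|V_{kn}\|.$$

The second inequality in (6) gives

$$\|U_{k^2n}\|\ge(1-k^{-2})\|U_{kn}\|\ge\tfrac12\|U_{kn}\|.$$

Together these yield $\Lambda_{k^2n}\ge\Lambda_{kn}/4$, which contradicts (8).

*Step 2: The true scores are not irregular.* By Step 1, the errors have a type $\alpha\in\{1/2,1\}$. Since $U_n\ne0$ eventually, Lemma 1 gives $\|U_{kn}\|/\|U_n\|\to k^\alpha>1$ a.s. By (8), then, $\|V_{kn}\|>4\|V_n\|$ for all large $n$, a.s.

If the true scores were irregular, we could apply Lemma 3 to them with $\theta=1$ and with $A_j$ the sure event. With positive probability this would give $\|V_{k^2n}\|<2\|V_{kn}\|$ infinitely often, a contradiction.

*Step 3: Identification of the types.* By Step 2, the true scores have a type $\beta\in\{1/2,1\}$. Since $V_n\ne0$ eventually, Lemma 1 gives $\Lambda_{kn}/\Lambda_n\to k^{\alpha-\beta}$ a.s. By (8), $\alpha<\beta$, so $\alpha=1/2$ and $\beta=1$.

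The first equality says that the errors are essentially uncorrelated with $e<\infty$. Moreover $e>0$, because $U_n\ne0$ eventually. The second equality says that $\mathbb E\,\tau(R_1)<\infty$ and $v>0$. This is (i). ∎

**Proof of Corollary 1.** There is an $a>0$ such that, with positive probability, $a\gamma_n\le1-\rho(\boldsymbol S_n)\le\gamma_n/a$ for all large $n$. After replacing $k$ with a power of $k$, we have $\gamma_{kn}/\gamma_n<a^2/2$ for all large $n$. Then (iv) holds with $\delta=1/2$. Theorem 1 gives (i) and $n(1-\rho(\boldsymbol S_n))\to e/v$ a.s., so $n\gamma_n$ is bounded away from 0 and $\infty$. ∎

**Proof of Corollary 2.** The number $w$ is the squared norm of the mean of the error family, so $w\ge0$. By Lemma 1, $\|V_n\|^2/n^2\to v$ and $\|U_n\|^2/n^2\to w$ a.s. This gives the limit of $\rho(\boldsymbol S_n)$. If $w>0$, it also gives $r_n\to0$.

Let $w=0$. As in Case 1 of Lemma 2, there is a unit vector $h$ such that $\langle u_{R_1},h\rangle$ has mean 0 and finite positive variance. The law of the iterated logarithm gives $\limsup\|U_n\|^2/n=\infty$ a.s., and hence $\liminf r_n=0$.

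Furthermore, $\mathbb E\,C_E(\omega,R_1)=0$ for all $\omega$, because the error family has mean 0, and $0<\mathbb E\,C_E^2(R_1,R_2)\le e^2$. By the strong law and the limit law of degenerate U-statistics, $\|U_n\|^2/n$ converges in distribution to $e+\sum_i\lambda_i(\xi_i^2-1)$. This variable is nonnegative, being a limit of nonnegative variables, and its variance is $2\sum_i\lambda_i^2>0$. Now apply (7) and Slutsky's theorem. ∎

**Proof of Theorem 2.** Let $d_\omega=t_\omega-\varepsilon^2(\omega)T_\infty/e$ and $d_i=d_{R_i}$. This family has mean 0, and $\mathbb E\|d_1\|^2=\Delta$. Also, $\psi(R_1)$ is integrable with mean 0. Let $\bar t$, $\bar d$, $\bar\psi$ and $\bar e$ be the averages of $t$, $d$, $\psi$ and $\varepsilon^2$ over $\boldsymbol S_n$.

Since the errors are essentially uncorrelated, $Q_n=\|\bar t\|^2/\bar e$ a.s. Expanding $\|\bar d\|^2=\|\bar t-\bar e\,T_\infty/e\|^2$ gives

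$$Q_n=\frac ve+\bar\psi+\frac{\|\bar d\|^2}{\bar e}.\tag{9}$$

*(a)* The function $(x,y)\mapsto\|x\|^2/y$ is convex on $H\times(0,\infty)$, because it is the supremum over $h\in H$ of the linear functions $2\langle x,h\rangle-y\|h\|^2$. The pair $(\bar t,\bar e)$ of $\boldsymbol S_{n+1}$ is the average of the corresponding pairs of its $n+1$ subforms of length $n$. Each subform is distributed as $\boldsymbol S_n$, so $\mathbb EQ_{n+1}\le\mathbb EQ_n$.

By (9), $\mathbb EQ_n\ge v/e$, with equality if and only if $\bar d=0$ a.s. This holds if $\Delta=0$. Conversely, suppose that $\bar d=0$ a.s. For each $\omega$, the i.i.d. variables $\langle d_i,d_\omega\rangle$, $i\le n$, then have sum zero a.s., so each of them is zero a.s. By Fubini's theorem, $\langle d_1,d_2\rangle=0$ a.s. Therefore $0=n^2\|\bar d\|^2=\sum_{i\le n}\|d_i\|^2$ a.s., and $\Delta=0$.

*(b)* Now $\|d_\omega\|$, $\psi$ and $\varepsilon^2$ are bounded. By (1), $\mathbb E\|\bar d\|^2=\Delta/n$. Moreover,

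$$\mathbb E\|\bar d\|^4,\quad\mathbb E\bar\psi^4,\quad\mathbb E(\bar e-e)^4\quad\text{are all }O(n^{-2}),$$

because in their expansions every term in which some index occurs exactly once has expectation zero. In particular, the event $B=\{\bar e\ge e/2\}$ has probability $1-O(n^{-2})$.

Put $W_n=\mathbf 1_B\|\bar d\|^2/\bar e$. These variables are uniformly bounded, and $\mathbb EW_n^2=O(n^{-2})$. The Cauchy-Schwarz inequality gives $\mathbb E(\|\bar d\|^2|\bar e-e|)=O(n^{-3/2})$, so $\mathbb EW_n=\Delta/(ne)+O(n^{-3/2})$. By (9), the variable $Y_n=\mathbf 1_B(Q_n-v/e)$ equals $\mathbf 1_B\bar\psi+W_n$. Hence

$$\mathbb EY_n=\frac{\Delta}{ne}+O(n^{-3/2}),\qquad\mathbb EY_n^2=\frac\Gamma n+O(n^{-3/2}),\qquad\mathbb E|Y_n|^3=O(n^{-3/2}).$$

Finally, $r_n=f(Q_n)$ with $f(x)=x/(1+x)$. We have $f'(v/e)=(1-r)^2$, $f''(v/e)=-2(1-r)^3$, and $|f'''|\le6$ on $[0,\infty)$. Taylor's theorem gives

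$$\bigl|r_n-r-(1-r)^2Y_n+(1-r)^3Y_n^2\bigr|\le|Y_n|^3+\mathbf 1_{B^c}.$$

Taking expectations proves the expansion of $\mathbb E\,r_n$. The same bounds show that $\sqrt n\,(r_n-r)-(1-r)^2\sqrt n\,\bar\psi\to0$ in probability. The central limit theorem for $\bar\psi$ completes the proof. ∎
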